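# First-order ANIL provably collapses under overparametrization with an even number of inner steps

Claude

*Autonomous unpublished manuscript*

## Abstract

With one inner gradient step, first-order ANIL is known to learn a shared linear representation even when the network is too wide. We study the same few-shot model with several inner steps on the same support set, and find that the outcome depends on their parity. With an odd number of steps, the algorithm attains to leading order the risk of an oracle that knows the shared subspace. With an even number, there is a threshold on the initial weight of the spare hidden directions, explicit and sharp for orthogonal and wide Gaussian initializations. Below it, the oracle risk is attained again. Above it, training first finds a good model and then collapses: the subspace is recovered exactly, but at a scale where the inner steps cancel one another, and the risk approaches that of the zero predictor. With two steps, no overparametrization is needed once the signal is as strong as the noise. We also determine the time of the collapse. From a random initialization in dimension $d$, order $\log^2 d$ samples per task suffice for these results.

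## 1 Introduction

MAML (Finn et al., 2017) trains a network so that a few gradient steps adapt it to a new task. ANIL (Raghu et al., 2020) restricts these inner steps to the last layer. Its first-order version, FO-ANIL, also avoids differentiating through them.

Collins et al. (2022) proved that these methods recover a shared linear subspace when the network width equals the dimension of that subspace. Yüksel et al. (2024) removed the restriction on the width for FO-ANIL, with finitely many samples per task and infinitely many tasks. They showed that the spare directions are slowly *unlearned*, and that the limit minimizes the ANIL objective. Both works use a single inner step, which the latter presents as a simplification. Implementations commonly take several steps on the same support set. This leads to the following question:

*Does overparametrization remain harmless when the inner loop takes more than one step?*

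It does for an odd number of steps, and in general it does not for an even number. During adaptation, the spare directions absorb a little of the signal, so the prediction falls short in the true directions. The first-order update responds by enlarging the features. Past the ideal scale, an odd number of steps overshoots the target, which stops this growth. An even number falls short again, so the growth continues up to the stability limit of the inner loop. The spare directions are unlearned too late to prevent it.

**Contributions.** Section 2 derives the multi-step iterations. Section 3 determines their limit, the threshold and the collapse time, with constants independent of the dimension and the width. To our knowledge, these are the first representation learning results, positive or negative, for FO-ANIL with several steps on a reused finite support set. Section 4 discusses the cause of the collapse and related work, and Section 5 gives a numerical illustration.

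## 2 Problem setting

### 2.1 Data distribution

We use the model of Yüksel et al. (2024). Let $B_\star\in\mathbb R^{d\times k}$, with $k<d$, have orthonormal columns. Let $B_\perp$ complete them to an orthonormal basis, and set $\Pi=B_\star B_\star^\top$. A task has a parameter $\theta=B_\star w_\star$ and a support set $(X,y)$ of $m$ samples, with $y=X\theta+z$.

**Assumption 1.** The entries of $X\in\mathbb R^{m\times d}$ are i.i.d. standard Gaussian. Those of $z$ are i.i.d. and centered, with variance $\sigma^2>0$. The vector $w_\star$ is centered with covariance $cI_k$, $c>0$. These three objects are independent.

We write $\nu=\sigma^2/c$ for the relative noise level.

### 2.2 FO-ANIL with several inner steps

The network is $x\mapsto x^\top Bw$, with $B\in\mathbb R^{d\times k'}$ and $k'\ge k$. The inner loop starts at $w^{(0)}=w$ and takes $n$ steps:
$$w^{(j+1)}=w^{(j)}+\tfrac{\alpha}{m}B^\top X^\top\big(y-XBw^{(j)}\big).$$
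The excess risk after adaptation is $\mathcal R(B,w)=\mathbb E\|Bw^{(n)}-\theta\|^2$. The zero predictor has risk $kc$, and least squares on the true subspace has risk $k\sigma^2/(m-k-1)$.

The outer loop uses the gradient at $(B,w^{(n)})$ of the squared loss on independent validation samples. With infinitely many tasks, it reads
$$B_{t+1}=B_t-\beta\,\mathbb E\big[(B_tw_t^{(n)}-\theta)w_t^{(n)\top}\big],\qquad w_{t+1}=w_t-\beta B_t^\top\mathbb E\big[B_tw_t^{(n)}-\theta\big].\tag{1}$$

#### 2.2.1 Detailed iterations

Define
$$P=\alpha BB^\top,\quad H=\tfrac1mX^\top X,\quad R=(I-PH)^n,\quad \Phi=\sum_{j=0}^{n-1}(I-HP)^j,\quad G=\Phi H.$$
Then $G$ is symmetric and $PG=I-R$. With $S=(I-\alpha B^\top HB)^n$, we have $BS=RB$ and
$$w^{(n)}=Sw+\alpha B^\top\big(G\theta+\tfrac1m\Phi X^\top z\big).$$
Its second moment is
$$W=\mathbb E[Sww^\top S]+\alpha^2c\,B^\top MB,\qquad M=\mathbb E[G\Pi G]+\tfrac{\nu}{m}\mathbb E[\Phi H\Phi^\top].$$
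Writing $\eta=\alpha\beta c$ and using bars for expectations, (1) becomes
$$B_{t+1}=B_t(I-\beta W_t)+\eta\,\Pi\bar G_tB_t,\qquad w_{t+1}=w_t-\beta B_t^\top\bar R_tB_tw_t.\tag{2}$$

This is Euler's scheme for a polynomial vector field, in the time $\tau=\eta t$. Its flow preserves $w=0$, where it equals $\dot B=FB$ with $F=\Pi\bar G-PM$. The matrix $\bar R$ is symmetric (Lemma 1), and $PMP=(I-\bar R)\Pi(I-\bar R)+Z$ with
$$Z=\mathbb E\big[(R-\bar R)\Pi(R-\bar R)^\top\big]+\tfrac{\nu}{m}P\,\mathbb E[\Phi H\Phi^\top]P.$$
Hence, along this flow,
$$\dot P=FP+PF^\top=\bar R\,\Pi(I-\bar R)+(I-\bar R)\Pi\bar R-2Z.\tag{3}$$
Finally, for any $(B,w)$,
$$\mathcal R(B,w)=\mathbb E\|RBw\|^2+c\big(\|\bar R\,\Pi\|_F^2+\operatorname{tr}Z\big).\tag{4}$$

## 3 Learning the right subspace at the wrong scale

Let $q_1\ge\dots\ge q_s>0$ be the nonzero eigenvalues of $\alpha B_0B_0^\top$. Set $h(x)=x(1-x)^{n-2}$, and let $\chi$ equal $1$ if $n=2$ and $0$ otherwise. The weight of the spare directions is measured by
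$$\Gamma_-=\sum_{j=k+1}^{s}h(q_j)+(k+1)\chi,\qquad \Gamma_+=\sum_{j=1}^{s-k}h(q_j)+(k+1)\chi .$$
Under the assumptions below, $0\le\Gamma_+-\Gamma_-\le kq_1$.

**Theorem 1.** *Fix $n\ge2$, $k\ge1$, $\nu,L>0$ and $\varepsilon\in(0,1)$. There is $m_0$, depending only on these parameters, such that the following holds under Assumption 1 for all $d>k$, $k'\ge k$ and $\alpha>0$. Let $B_\star^\top B_0$ have rank $k$, and suppose that*
$$\alpha\|B_0\|_2^2\le\frac1n,\qquad \alpha\|B_0\|_F^2\le L,\qquad m\ge m_0\ell^2,\quad\text{where } \ell=\log\frac1{\lambda_{\min}(\alpha B_\star^\top B_0B_0^\top B_\star)}.$$
*In both cases below, for all sufficiently small $\beta>0$ and $\|w_0\|$, the iterates (1) satisfy*
$$B_tw_t\to0,\qquad \alpha B_tB_t^\top\to\lambda\Pi,\qquad \mathcal R(B_t,w_t)\to\mathcal R_\infty .$$

*(i) If $n$ is odd, or if $n$ is even and $\Gamma_+\le\nu-\varepsilon$, then*
$$\lambda=1-\Theta(m^{-1/n}),\qquad \mathcal R_\infty=\frac{k\sigma^2}{m}\big(1+O(m^{-1/n})\big).$$

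*(ii) If $n$ is even and $\Gamma_-\ge\nu+\varepsilon$, then*
$$\lambda=2+O(1/m),\qquad \mathcal R_\infty=kc\,\big(1-O(1/m)\big).$$

*The implied constants depend only on the fixed parameters.*

The proof is in Appendix A, and we first describe its strategy. A log-determinant inequality brings the top $k$ eigenvalues of $P$ close to $1$ in time $O(\ell)$. There, each of them approximately follows
$$\tfrac12\dot p=(1-p)^n+\frac{\Gamma-\nu}{m},$$
where $\Gamma$ depends on the other eigenvalues and stays in $[\Gamma_--o(1),\Gamma_+]$ over times $o(m)$. For odd $n$, this equation always has an attracting equilibrium. For even $n$, it has none when $\Gamma>\nu$. The eigenvalues then cross $1$ in a time of order $m^{1-1/n}$, before unlearning has an effect.

Three special cases show the scope of the theorem.

1. **A critical width.** Take the orthogonal initialization $\alpha B_0^\top B_0=qI_{k'}$, for which $\Gamma_-=\Gamma_+$. For even $n\ge4$ and large $m$, FO-ANIL attains the oracle risk below the width
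$$k+\frac{\sigma^2}{c\,q(1-q)^{n-2}}$$
and collapses above it. The well-specified network $k'=k$ succeeds at every fixed noise level.

2. **Wide Gaussian networks.** Let $B_0$ have i.i.d. $\mathcal N(0,L_0/(\alpha dk'))$ entries, with $d,k'\to\infty$. In probability, $q_1\to0$, $\sum_jq_j\to L_0$ and $\ell/\log d\to1$. Hence $\Gamma_\pm\to L_0+(k+1)\chi$, and the threshold is again sharp. It applies with $m$ of order $\log^2d$, however large the width.

3. **Two steps.** For $n=2$ we always have $\Gamma_-\ge k+1$. If $\sigma^2<(k+1)c$, every initialization covered by the theorem collapses, at every width.

The collapse happens after a good model has been found. Define
$$T(\Gamma)=\frac{\pi}{n\sin(\pi/n)}\Big(\frac{m}{\Gamma-\nu}\Big)^{1-1/n}.$$

**Theorem 2.** *In case (ii), $m_0$ and a constant $C$, both depending only on the fixed parameters, can be chosen so that $C\ell\le\varepsilon(1-\varepsilon)T(\Gamma_+)$ and, for all sufficiently small $\beta$ and $\|w_0\|$:*

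- *$\mathcal R(B_t,w_t)\le\varepsilon kc$ for all $t$ with $C\ell\le\eta t\le(1-\varepsilon)T(\Gamma_+)$;*
- *$\mathcal R(B_t,w_t)\ge(1-\varepsilon)kc$ for some $t$ with $(1-\varepsilon)T(\Gamma_+)\le\eta t\le(1+\varepsilon)T(\Gamma_-)$.*

For orthogonal and wide Gaussian initializations, this gives the collapse time with its leading constant.

### 3.1 Adaptation to a new task

At the one-step limit of Yüksel et al. (2024), the risk is $k(\sigma^2+(k+1)c)/(m+k+1+\nu)$. Case (i) removes the term $(k+1)c$, so three steps already match the oracle to leading order. The next proposition, proved in Appendix B, describes what can be recovered in case (ii).

**Proposition 1.** *Let $\alpha BB^\top=\lambda\Pi$ and $Bw=0$, with $\lambda$ as in Theorem 1. After $j\ge1$ steps of size $\alpha'\le\alpha$ on $m_{\rm test}$ samples of a new task, the risk is*
$$kc\Big[\big(1-\lambda\alpha'/\alpha\big)^{2j}+O(1/m_{\rm test})\Big],$$
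*where the implied constant may also depend on $j$.*

After a collapse, keeping $\alpha'=\alpha$ gives risk $kc\,(1+O(1/m+1/m_{\rm test}))$ for any fixed number of steps. More test data does not help. Taking $\alpha'=\alpha/2$ restores a small risk, because the subspace itself is correct.

## 4 Discussion

**Cause of the collapse.** By (1), a fixed point satisfies $\mathbb E[(\hat\theta-\theta)\hat\theta^\top]=0$, where $\hat\theta=Bw^{(n)}$. Both $\hat\theta=\theta$ and $\hat\theta=0$ solve this equation, so stationarity does not imply a small risk. Besides parity, three ingredients drive FO-ANIL from near the first solution to near the second.

- *The first-order approximation.* Gradient flow on the exact ANIL objective cannot increase $\mathcal R$.
- *Finitely many samples.* For $m=\infty$, we have $\bar R=(I-P)^n$. Then (3) gives $\dot p\le2|1-p|^n$ for every eigenvalue, and none crosses $1$. In case (ii), the limits $m\to\infty$ and $\tau\to\infty$ therefore do not commute.
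- *Reuse of the support set.* With an independent batch at each inner step, $\bar R=(I-P)^n$ again, and (3) holds with another $Z\succeq0$. The same barrier applies.

**Relation to earlier work.** The model and the unlearning argument used in Lemmas 2 and 8 come from Yüksel et al. (2024). Ji et al. (2020) prove convergence to stationary points for multi-step ANIL with exact meta-gradients. Fallah et al. (2020) show that first-order MAML can stop short of stationarity. Theorem 2 shows that the first-order approximation can cost almost the whole benefit of adaptation. Nichol et al. (2018) observed that first-order MAML degrades when its last batch overlaps the earlier ones, whereas the validation data here is independent.

The closest parity effect we know is due to Brauer et al. (2022). In a denoising model, the best risk achievable by unrolled gradient descent depends on the parity of its length. That effect concerns expressivity. Here $P=\Pi$ attains the oracle risk to leading order for both parities, and the difference comes from training. The limit $\lambda\approx2$ recalls the edge of stability of Cohen et al. (2021), but it concerns the inner loop and persists for arbitrarily small outer steps.

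**Limitations.** We keep the Gaussian features and the centered isotropic tasks of Assumption 1. The required smallness of $\beta$ and $\|w_0\|$ is not quantified and may depend on the whole instance, unlike in the one-step theorem of Yüksel et al. (2024). For even $n$, the window $\Gamma_--\varepsilon<\nu<\Gamma_++\varepsilon$ is not covered. The parameters $n$ and $k$ are fixed as $m$ grows.

## 5 Numerical illustration

The effect is visible at moderate sample sizes. Take $k=1$, $n=2$ and $\sigma^2=c$. Let $u_j=\prod_{i=0}^{j-1}(1+2i/m)$ be the moments of a chi-squared variable with $m$ degrees of freedom, divided by $m$. By (3), $P=\lambda\Pi$ with $\lambda>0$ is an equilibrium exactly when
$$2-\big(5u_2+\tfrac4m\big)\lambda+4\big(u_3+\tfrac{u_2}m\big)\lambda^2-\big(u_4+\tfrac{u_3}m\big)\lambda^3=0.$$
Its risk is then $c(1-2\lambda+u_2\lambda^2)$. For each $m$ below, the cubic has a single real root.

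| Samples per task $m$ | 10 | 20 | 50 | 100 | 1000 |
|---|---|---|---|---|---|
| $\lambda$, two steps | 0.87 | 1.20 | 1.64 | 1.81 | 1.98 |
| $\mathcal R/c$, two steps | 0.17 | 0.19 | 0.52 | 0.72 | 0.97 |
| $\mathcal R/c$, one step | 0.23 | 0.13 | 0.057 | 0.029 | 0.003 |

Over these values, the two-step equilibrium gets worse as tasks receive more samples.

## 6 Conclusion

The tolerance of FO-ANIL to overparametrization extends to every odd number of inner steps, with an improved risk. For an even number, spare directions can push training past a good solution, and the damage remains after they have been unlearned. Anisotropic tasks and nonlinear networks are left open.

## A Proof of Theorems 1 and 2

Constants $C$ and $O(\cdot)$ depend only on $(n,k,\nu,L,\varepsilon)$. We fix $\delta\in(0,1/4)$, small in terms of these parameters. Constants $C_\delta$ may also depend on $\delta$, and $m_0$ is chosen last. The following estimates are proved in Appendix C.

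**Lemma 1.** *For every $P\succeq0$, the matrix $\bar R$ is diagonal in every orthonormal eigenbasis of $P$, and $\mathbb E[\Phi H\Phi^\top]\succ0$. Suppose that $\|P\|_2\le3$ and $\operatorname{tr}P\le3k+L$. Let $e$ be a unit vector with $Pe=pe$ and $\bar Re=re$, and set $J=I-P$. Then*

*(a) $|r-(1-p)^n|\le Cp/m$;*

*(b) $0\preceq Z\preceq CP^2/m$;*

*(c) $m\big(r-(1-p)^n\big)=\operatorname{tr}h(P)+\chi+O(|1-p|+m^{-1/2})$;*

*(d) $m\,e^\top Ze=\nu+\operatorname{tr}(\Pi J^{2n-2})+O(|1-p|+m^{-1/2})$.*

*Parts (a) and (b) hold for all $n,m\ge1$.*

Sections A.1 to A.4 concern the flow started at $(B_0,0)$. Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $P$, with orthonormal eigenvectors $e_i$. Matrix entries are taken in this basis. Set
$$r_i=\bar R_{ii},\quad \omega_i=\Pi_{ii},\quad \mu=\sum_{j>k}\omega_j=\sum_{i\le k}(1-\omega_i),\quad \Gamma(\tau)=\sum_{j>k}h(p_j)+(k+1)\chi,$$
and let $\Lambda=B_\star^\top PB_\star$ and $Q=B_\perp^\top PB_\perp$.

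The flow is analytic in $\tau$. By Rellich's theorem (Kato, 1966, Ch. II, §6), an analytic one-parameter family of symmetric matrices has analytic eigenvalues and orthonormal eigenvectors, up to ordering. So (3) gives, except at isolated times,
$$\tfrac12\dot p_i=\omega_ir_i(1-r_i)-Z_{ii}\le\max(r_i,0)-Z_{ii}.\tag{5}$$

### A.1 Regularity conditions

**Lemma 2.** *The flow exists and satisfies the hypotheses of Lemma 1 at all times. Moreover:*

1. *$p_{k+1}\le1/n$. For odd $n$, $p_1\le1+\delta$, and for even $n$, $p_1\le2+C/m$.*
2. *$Q\to0$, and $p_i(1-\omega_i)\le\|Q\|_2\le1/2$ for all $i$.*
3. *$e^{-C\tau/m}\,\Gamma_-\le\Gamma(\tau)\le\Gamma_+$.*
4. *$\dot p_k\ge1/C_\delta$ when $p_k\in[3/4,1-\delta]$, and for even $n$ also when $p_k\in[1+\delta,2-\delta]$.*

*Proof.* We have $\dot Q=-2B_\perp^\top PMPB_\perp\preceq0$. Set $q_j=0$ for $j>s$. Cauchy's interlacing theorem gives
$$p_{k+j}(\tau)\le\lambda_j(Q(\tau))\le\lambda_j(Q(0))\le q_j.\tag{6}$$
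Thus $\operatorname{tr}P\le3k+L$ as long as $p_1\le3$. By Lemma 1(a), $r_1<0$ if $n$ is odd and $p_1\in[1+\delta,3]$. Likewise, $r_1>1$ if $n$ is even and $p_1\in[2+C/m,3]$. In both situations $\dot p_1\le0$. This proves global existence and item 1.

The trajectory is bounded and $M\succ0$ is continuous in $P$. So $M\succeq\gamma I$ along it, for some $\gamma>0$ depending on the instance. Then $\dot Q\preceq-2\gamma Q^2$, and $Q\to0$. Compressing $P\succeq p_ie_ie_i^\top$ by $B_\perp$ completes item 2.

Since $\dot B=FB$, the rank of $P$ remains $s$. As $h$ increases on $[0,1/n]$, (6) gives $\Gamma(\tau)\le\Gamma_+$. For $j>k$, Lemma 1(a) gives $r_j\in[0,1]$. Hence $\dot p_j\ge-Cp_j/m$ by (5) and Lemma 1(b), so that $p_j\ge e^{-C\tau/m}q_j$. Item 3 follows because $h(ax)\ge ah(x)$ for $a,x\in[0,1]$.

In the ranges of item 4, item 2 gives $\omega_k\ge1/3$, and Lemma 1(a) gives $r_k(1-r_k)\ge1/C_\delta$. Since $Z_{kk}\le C/m$, (5) concludes. ∎

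### A.2 Feature learning

**Lemma 3.** *There is a time $\tau_1\le C_\delta\ell$ at which $p_1<1$, $(1-p_1)^{1-n}\le C_\delta\ell$ and $\mu\le\delta$. Moreover, $p_k\ge1-\delta$ for all $\tau\ge\tau_1$.*

*Proof.* Set $\zeta=(\delta/2)^n$, $\bar\tau=2k\ell/\zeta$ and $x=1-p_1$. Note that $\ell\ge\log2$ and $x(0)\ge1/2$.

While $x\ge m^{-1/n}$, (5) and Lemma 1(a) give $\dot x\ge-Cx^n$, hence $x^{1-n}\le C(1+\tau)$. For $\tau\le\bar\tau$, this yields $x^{1-n}\le C_\delta\ell$ and
$$mx^n\ge mx^{2n-2}\ge m_0/C_\delta.$$
The right side is large, so by continuity these bounds hold on all of $[0,\bar\tau]$.

On this interval, Lemma 1(a) gives $r_i\ge x^n-C/m\ge0$ and $1-r_i\ge p_i/2$ for every $i$. Thus $K=B_\star^\top(I-\bar R)B_\star$ satisfies $\Lambda/2\preceq K\preceq I$. By (3) and Lemma 1(b),
$$\dot\Lambda\succeq2(K-K^2)-\tfrac Cm\Lambda .$$
In particular, $\Lambda$ stays positive definite. Since $2\Lambda^{-1}\succeq K^{-1}$ and $K-K^2\succeq0$,
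$$\frac{d}{d\tau}\log\det\Lambda\ge\operatorname{tr}(I-K)-\frac Cm\ge\sum_i\omega_i(1-p_i)^n-\frac Cm,$$
where the last step uses Lemma 1(a) and $\sum_i\omega_i=k$.

The log-determinant starts at or above $-k\ell$ and stays at most $0$. Integrating, we find $\tau_1\le\bar\tau$ at which
$$\sum_i\omega_i(1-p_i)^n\le\zeta/2+C/m\le\zeta .$$
All terms are nonnegative, and $p_j\le1/2$ for $j>k$. So $\mu\le2^n\zeta\le\delta$. Then $\omega_k\ge1/2$ and $(1-p_k)^n\le2\zeta\le\delta^n$. Lemma 2(4) keeps $p_k\ge1-\delta$ afterwards. ∎

### A.3 Crossing the ideal scale

**Lemma 4.** *Let $\tau\ge\tau_1$, $i\le k$ and $|1-p_i|\le\delta$. Then*
$$\tfrac12\dot p_i=\big(1+O(\delta+\mu)\big)(1-p_i)^n+\frac{\Gamma(\tau)-\nu+\Delta+O(\delta+\mu)}{m},$$
*where $\Delta=O(\delta)$ if $p_1\le1+\delta$, and $\Delta\ge-C\delta$ whenever $n$ is even.*

*Proof.* We have $\omega_i(1-r_i)=1+O(\delta+\mu)$ and $\operatorname{tr}(\Pi J^{2n-2})=\sum_{j\le k}(1-p_j)^{2n-2}+O(\mu)$. Inserting Lemma 1(c,d) in (5) gives the formula, with
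$$\Delta=\sum_{j\le k}\psi(p_j),\qquad \psi(p)=(1-p)^{n-2}\big(p-(1-p)^n\big)-\chi .$$
The polynomial $\psi$ vanishes at $1$. For even $n$ it is nonnegative on $[1,2]$, because $p-(p-1)^n\ge1$ there. Both claims follow, as $p_1,\dots,p_k\in[1-\delta,2+\delta]$. ∎

In case (i), set $\nu'=\nu-(k+1)\chi$, and note that $\nu'\ge\min(\nu,\varepsilon)$.

**Lemma 5.** *In case (i), $\limsup_{\tau\to\infty}\big|m^{1/n}(1-p_i)-(\nu')^{1/n}\big|\le C\delta$ for all $i\le k$.*

*Proof.* Suppose first that $n$ is even. If $\tau\ge\tau_1$ and $|1-p_1|\le1/m$, the inequality in (5), Lemma 1(c,d) and Lemma 2(3) give
$$\tfrac12\dot p_1\le(\Gamma_+-\nu+C\delta)/m<0.$$
So $p_1\le1$ for all $\tau\ge\tau_1$. For either parity, the top $k$ eigenvalues therefore stay within $\delta$ of $1$.

By Lemma 2(2) and (6), $\mu\to0$ and $\Gamma(\tau)\to(k+1)\chi$. For large $\tau$, Lemma 4 shows that $x_i=m^{1/n}(1-p_i)$ satisfies
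$$\dot x_i=-2m^{1/n-1}\big[(1+O(\delta))x_i^n-\nu'+O(\delta)\big].$$
Either $n$ is odd or $x_i\ge0$. Hence, whenever $x_i$ is farther than $C\delta$ from $(\nu')^{1/n}$, it moves towards that value at a speed bounded below. ∎

**Lemma 6.** *In case (ii), let $\tau_2$ and $\tau_3$ be the first times after $\tau_1$ at which $p_1=1+\delta$ and $p_k=2-\delta$, respectively. Then*
$$(1-C\delta)T(\Gamma_+)\le\tau_2\le\tau_3\le(1+C\delta)T(\Gamma_-).$$
*Moreover, $\mu\le C\delta$ on $[\tau_1,\tau_3]$, and $|p_i-2|\le\delta$ for all $i\le k$ and $\tau\ge\tau_3$.*

*Proof.* After $\tau_1$, we have $p_k-p_{k+1}\ge1/4$. Differentiating the top spectral projector and using (3),
$$\dot\mu=-2\sum_{i\le k<j}\frac{\big[r_i(1-r_j)+(1-r_i)r_j\big]\Pi_{ij}^2-2Z_{ij}\Pi_{ij}}{p_i-p_j}.$$
As $n$ is even, all the $r_i$ lie in $[-C/m,1+C/m]$, so the bracket is at least $-C/m$. Over these indices, $\sum\Pi_{ij}^2\le k$ and $\sum Z_{ij}^2\le k\|Z\|_2^2$. Hence $\dot\mu\le C/m$. On $[\tau_1,\delta m]$, we thus have $\mu\le C\delta$ and, by Lemma 2(3), $\Gamma(\tau)\in[\Gamma_--C\delta,\Gamma_+]$.

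On this interval, Lemma 4 and $\Gamma_\pm-\nu\ge\varepsilon$ give
$$\dot p_k\ge2(1-C\delta)\Big[(1-p_k)^n+\frac{\Gamma_--\nu}{m}\Big]\quad\text{while }p_k\le1+\delta,\tag{7}$$
$$\dot p_1\le2(1+C\delta)\Big[(1-p_1)^n+\frac{\Gamma_+-\nu}{m}\Big]\quad\text{while }p_1\le1+\delta.\tag{8}$$
Observe that
$$T(\Gamma)=\frac12\int_{\mathbb R}\frac{dy}{y^n+(\Gamma-\nu)/m}.$$
Both $T(\Gamma_\pm)$ are of order $m^{1-1/n}\ge\sqrt{m_0}\,\ell$. For large $m_0$, terms of size $C_\delta\ell$ are therefore at most $\delta T(\Gamma_\pm)$, and $2T(\Gamma_-)\le\delta m$.

Integrating (7) and then applying Lemma 2(4) gives $\tau_3\le\tau_1+(1+C\delta)T(\Gamma_-)+C_\delta$. This time precedes $\delta m$, so the use of (7) is justified and the upper bound follows.

Next, integrate (8) between $\tau_1$ and $\tau_2$. The variable $y=p_1-1$ goes from $p_1(\tau_1)-1$ to $\delta$. By Lemma 3, the omitted tails of the integral total at most $(1-p_1(\tau_1))^{1-n}+\delta^{1-n}\le C_\delta\ell$. This gives the lower bound. The last claim follows from Lemma 2(1,4). ∎

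### A.4 The limit of the flow

Let $f(\Lambda)$ be the value of $\dot\Lambda$ at $P=B_\star\Lambda B_\star^\top$. It is a polynomial map of degree at most $2n$ on symmetric $k\times k$ matrices, and it depends only on $(n,k,\nu,m)$.

**Lemma 7.** *In both cases, $P(\tau)\to\lambda\Pi$, where $\lambda$ and the limiting risk are as in Theorem 1. At $P=\lambda\Pi$, we have $FP=0$ and $\bar R\succ0$. There is also $\gamma>0$, depending on $m$, such that near $\lambda I$,*
$$\langle\Lambda-\lambda I,f(\Lambda)\rangle\le-\gamma\|\Lambda-\lambda I\|_F^2.\tag{9}$$

*Proof.* By rotation invariance, $f(U\Lambda U^\top)=Uf(\Lambda)U^\top$ for orthogonal $U$. So $f$ maps diagonal matrices to diagonal matrices, and scalar matrices to scalar matrices. Define

- in case (i): $\kappa=m^{-1/n}$, $g(y)=2((-y)^n-\nu')$ and $y_*=-(\nu')^{1/n}$;
- in case (ii): $\kappa=1$, $g(y)=2(y^n-y^{2n})$ and $y_*=1$.

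In both cases, $g(y_*)=0$ and $g'(y_*)<0$.

By Lemma 1, $g_m(Y)=\kappa^{-n}f(I+\kappa Y)$ converges to $g(Y)$ uniformly near $y_*I$ as $m\to\infty$. These are polynomials of bounded degree, so their derivatives converge too. The derivative of $Y\mapsto g(Y)$ at $y_*I$ is $g'(y_*)$ times the identity. Hence there is $\rho>0$, independent of $m$ and $\delta$, such that for large $m$ and all symmetric $V$,
$$\langle V,Dg_m(Y)V\rangle\le\tfrac12g'(y_*)\|V\|_F^2\qquad\text{when }\|Y-y_*I\|_2\le\rho .$$
The intermediate value theorem gives a zero $y_mI$ of $g_m$, with $y_m\to y_*$. Set $\lambda=1+\kappa y_m$. Integrating along segments proves (9) on the whole ball $\|\Lambda-(1+\kappa y_*)I\|_2\le\kappa\rho$.

Along the flow, $\|P-B_\star\Lambda B_\star^\top\|_2\le C\|Q\|_2^{1/2}\to0$. Choose $\delta$ with $C\delta<\rho$. By Lemmas 5 and 6, $\Lambda$ eventually stays in this ball. There $\dot\Lambda=f(\Lambda)+o(1)$, so (9) gives $\Lambda\to\lambda I$.

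At $P=\lambda\Pi$, invariance shows that $FB_\star$ is a multiple of $B_\star$. This multiple is zero because $f(\lambda I)=0$, so $FP=0$. Similarly, $\bar R=r\Pi+(I-\Pi)$ and $Z=\xi\Pi$, where $\xi>0$ by Lemma 1. Equation (3) reads $r(1-r)=\xi$. Thus $r\in(0,1)$ and $\bar R\succ0$, and (4) gives
$$\mathcal R_\infty=kc\,(r^2+\xi)=kc\,r.$$

In case (i), Lemma 1(a,d) gives $r=O(1/m)$ and $\xi=(\nu+O(m^{-1/n}))/m$. Since $r=\xi+r^2$, the stated risk follows. In case (ii), $r\ge1/2$ for large $m$, so $1-r=\xi/r=O(1/m)$. Lemma 1(a) then gives $\lambda=2+O(1/m)$. ∎

### A.5 From the flow to the iterates

In the next lemma, constants may depend on the whole instance, but not on $\beta$ or $a$.

**Lemma 8.** *For small enough $a>0$, and then small enough $\beta$, the set*
$$\mathcal N=\big\{(B,w):\ \|\Lambda-\lambda I\|_F\le a,\ \ \|Q\|_2\le a^4,\ \ \|w\|\le a\big\}$$
*is invariant under (2). Iterates in $\mathcal N$ satisfy $P_t\to\lambda\Pi$ and $B_tw_t\to0$.*

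*Proof.* The set is compact. For small $a$, there is $\gamma>0$ such that $\bar R\succeq\gamma I$, $M\succeq\gamma I$ and (9) hold on it. For small $\beta$, we also have $\beta W\preceq I$ and $\beta B^\top\bar RB\preceq I$. Since $(I-A)^2\preceq I-A$ for $0\preceq A\preceq I$, (2) gives
$$\|w_{t+1}\|^2\le\|w_t\|^2-\beta\gamma\|B_tw_t\|^2,\qquad Q_{t+1}\preceq Q_t-\eta\gamma Q_t^2.\tag{10}$$

Next, $B_{t+1}=B_t+\eta F_tB_t-\beta\,\mathbb E[R_tB_tw_tw_t^\top S_t]$, and the polynomial $FPF^\top$ vanishes at $\lambda\Pi$. Set $b_t=\|Q_t\|_2^{1/2}+\|B_tw_t\|\|w_t\|$. Then
$$\Lambda_{t+1}=\Lambda_t+\eta f(\Lambda_t)+O\big(\eta^2\|\Lambda_t-\lambda I\|_F+\eta b_t\big).$$
As $f$ is Lipschitz on the relevant set and $f(\lambda I)=0$, (9) gives, for small $\beta$,
$$\|\Lambda_{t+1}-\lambda I\|_F\le(1-\eta\gamma/2)\|\Lambda_t-\lambda I\|_F+C\eta b_t.\tag{11}$$
On $\mathcal N$ we have $b_t\le Ca^2$, so (10) and (11) prove invariance for small $a$. Summing (10) gives $B_tw_t\to0$ and $Q_t\to0$. Thus $b_t\to0$, and (11) gives $\Lambda_t\to\lambda I$. ∎

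**Proof of Theorem 1.** By Lemma 7, the flow from $(B_0,0)$ reaches the interior of $\mathcal N$ in finite time. On a bounded time interval, Euler's scheme (2) converges uniformly to this flow as $(\beta,w_0)\to0$. So the iterates enter $\mathcal N$ when $\beta$ and $\|w_0\|$ are small enough. Lemmas 7 and 8, with (4), conclude. ∎

**Proof of Theorem 2.** Along the flow, (4) and Lemma 1(b) give $\mathcal R/c=\sum_i\omega_ir_i^2+O(1/m)$. By Lemmas 1(a) and 6, this is at most $C\delta$ on $[\tau_1,\tau_2]$ and at least $k-C\delta$ at $\tau_3$. Choose $\delta$ with $C\delta\le\varepsilon/2$. Lemmas 3 and 6 locate these three times, and $\ell/T(\Gamma_+)\le C/\sqrt{m_0}$. Uniform convergence of Euler's scheme on $[0,\tau_3+1]$ transfers the bounds to the iterates. ∎

## B Proof of Proposition 1

Apply (4) with $j$ steps, $m_{\rm test}$ samples and $P=p\Pi$, where $p=\lambda\alpha'/\alpha\le3$. Lemma 1(a,b) gives $\|\bar R\,\Pi\|_F^2=k(1-p)^{2j}+O(1/m_{\rm test})$ and $\operatorname{tr}Z=O(1/m_{\rm test})$. ∎

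## C Technical estimates: proof of Lemma 1

**Symmetry and positivity.** If an orthogonal matrix $U$ commutes with $P$, then $U^\top RU$ has the law of $R$. Taking sign changes in an eigenbasis of $P$ shows that $\bar R$ is diagonal in that basis. For $v\ne0$, we have $v^\top\mathbb E[\Phi H\Phi^\top]v=\mathbb E\|X\Phi^\top v\|^2/m$. This is positive, because $X\Phi^\top v$ is a polynomial in $X$ with nonzero linear part $nXv$.

**Expansion.** Let $\Xi=H-I$. For a random matrix $Y$, write $\|Y\|_{L^q}=(\mathbb E\|Y\|_F^q)^{1/q}$. For unit vectors $u,v$, the variable $u^\top\Xi v$ is an average of $m$ i.i.d. centered variables with bounded moments. Its $L^q$ norm is thus at most $C_qm^{-1/2}$. For $q\ge2$ and deterministic $A,A'$, Minkowski's inequality then gives the first of the bounds
$$\|A^\top\Xi A'\|_{L^q}\le C_qm^{-1/2}\|A\|_F\|A'\|_F,\qquad \|XA\|_{L^q}\le C_qm^{1/2}\|A\|_F,\tag{12}$$
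and the second follows in the same way. For symmetric $A$, Gaussian fourth moments give
$$\mathbb E[\Xi A\Xi]=\big(A+\operatorname{tr}(A)I\big)/m.\tag{13}$$

Expand $R=(J-P\Xi)^n$ into words
$$\mathsf w=(-1)^jJ^{a_0}P\Xi J^{a_1}\cdots P\Xi J^{a_j},\qquad a_0+\dots+a_j=n-j,$$
and call $j$ the order of the word. Split each interior factor $J^{a_i}P$ as $(J^{a_i}P^{1/2})P^{1/2}$. Both parts have Frobenius norm at most $C$, since $\operatorname{tr}P\le3k+L$. For $j\ge1$, Hölder's inequality and (12) give
$$\|v^\top\mathsf wA\|_{L^2}\le Cm^{-j/2}\|Pv\|\,\|A\|_F.\tag{14}$$
The bound gains a factor $|1-p|$ if $v=e$ and $a_0\ge1$, or if $A=e$ and $a_j\ge1$.

**Parts (a) and (c).** Words of order one are centered, so (14) with $v=A=e$ proves (a). For (c), words of order at least three contribute $O(m^{-3/2})$. Words of order two with $a_0+a_2\ge1$ contribute $O(|1-p|/m)$. By (13), the only remaining word contributes
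$$p\,e^\top\mathbb E[\Xi J^{n-2}P\Xi]e=\tfrac pm\big(h(p)+\operatorname{tr}h(P)\big).$$
Since $h(1)=\chi$, this proves (c).

**Parts (b) and (d).** Write $Z=Z_1+Z_2$, following the two terms of its definition. By (14),
$$v^\top Z_1v\le\mathbb E\|v^\top(R-J^n)B_\star\|^2\le C\|Pv\|^2/m .$$
For $v=e$, (14) and (a) show that $e^\top(R-\bar R)B_\star$ differs from $-e^\top\Xi J^{n-1}B_\star$ by $O(|1-p|m^{-1/2}+m^{-1})$ in $L^2$. By (13),
$$m\,\mathbb E\|e^\top\Xi J^{n-1}B_\star\|^2=\operatorname{tr}(\Pi J^{2n-2})+(1-p)^{2n-2}e^\top\Pi e .$$
For $n\ge2$, it follows that $m\,e^\top Z_1e=\operatorname{tr}(\Pi J^{2n-2})+O(|1-p|+m^{-1/2})$.

Finally, $\Phi^\top$ equals $\sum_{i<n}J^i$ plus words of order at least one. For these words, split the first factor $J^{a_0}P$ as well. Both bounds in (12) then give $\|X\mathsf wPv\|_{L^2}\le C\|Pv\|$. Since $\sum_{i<n}J^iP=I-J^n$,
$$m\,v^\top Z_2v=\frac\nu m\,\mathbb E\|X\Phi^\top Pv\|^2=\nu\|(I-J^n)v\|^2+O\big(m^{-1/2}\|Pv\|^2\big).$$
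This is at most $C\|Pv\|^2$, and it equals $\nu+O(|1-p|+m^{-1/2})$ for $v=e$. Adding the estimates for $Z_1$ and $Z_2$ proves (b) and (d). ∎
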